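# Global Guarantees for Event-Driven Receding Horizon Estimation on Fixed and Changing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents travel on a strongly connected directed network to estimate independent targets. Welikala and Cassandras left open whether event-driven receding horizon control (RHC) admits a global guarantee for this task. We show that their local objective admits no constant-factor guarantee, and we give one that does. Take scalar targets with drifts $A_i\le0$ and noise intensities $Q_i$, and asynchronous agents that may share targets and plan exactly over a horizon $H$ exceeding the diameter $D$. The long-run mean error is then at most $(4J^*+7H\sum_iQ_i)/(1-D/H)$, where $J^*$ is the optimum. The bound persists when the network changes arbitrarily between plans, with $J^*$ replaced by the time average of the optima of the current networks. In that setting no deterministic on-line controller improves the constant 4. For unstable targets we find the exact threshold on the benchmark's revisit rate for such a guarantee, as $H$ and $D/H$ tend to zero. We also treat higher moments and non-unstable vector targets read without noise. For one agent on a fixed network with $A_i\le0$, a variable horizon gives the factor 55 with no additive term.

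## I. Introduction

We study agents that move among the nodes of a network and feed a Kalman–Bucy filter at each node they sense. The aim is a small time average of the total error covariance. In [1], following [2], an agent responds to each event by optimizing a local ratio over a horizon whose length is itself a decision. The future cost is omitted. Two questions are left open in [1]: whether such local optimization controls the global objective, and whether an on-line, asynchronous, event-driven controller can have any global guarantee.

The guarantees we know of address different questions. Periodic minimax designs are computed off-line [3]. Without travel times, a convex relaxation is asymptotically attainable [4]. Patrolling algorithms bound the maximum weighted latency, with logarithmic factors in general metrics [5], [6] and constant factors on trees [7]. For the average age of information on a graph, the factor in [8] grows with a mixing time. The receding horizon guarantee in [9] concerns collected reward, and so does not bound the remaining error within a factor.

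We make four contributions. First, we give a closed-form local objective, built from a future cost that depends on neither the network nor the team. Second, we prove that optimizing it locally gives the factor 4 globally for non-unstable scalar targets, up to the error accumulated over one horizon (Theorem 1). We extend this to slowly unstable targets (Theorem 2) and remove the additive term for one agent (Theorem 3). Third, we prove that the constant and the instability threshold are optimal among deterministic on-line controllers on changing networks (Theorem 4). Finally, we show that the local objective of [1] fails on three targets, although its global version is sound without travel times.

The closest ideas come from communication scheduling, where service resets an age and there is no routing. Squared age and accumulated waiting are used as priorities in [10], [11]. Quadratic drift arguments give factors of about 4 for the age of information in [12], [13]. Ratio rules for frames of variable length appear in [14], and the constant $(p+1)^{p+1}$ appears in greedy set covering [15]. We borrow the drift argument. What we add is a comparison with arbitrary team trajectories under Riccati dynamics and partial service (Lemma 3), an asynchronous implementation, and matching lower bounds.

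The results have limits. Unlike [1], we let agents share a target, and each plan is executed to its end. On a sparse graph an agent must look beyond its neighbors. The team bound has an additive term, so it is most informative when each agent serves many targets. We do not claim that 4 is optimal on a fixed network.

Section II states the problem and Section III gives preliminary results. Section IV defines the controller, Section V proves the guarantees, and Section VI proves their limits.

## II. Problem Formulation

**Graph Topology.** The $M$ targets are the vertices of a strongly connected directed graph with positive travel times. The shortest travel time from $i$ to $j$ is $d_{ij}\le D$.

**Agent Model.** There are $N$ identical agents. At a vertex an agent may sense, wait or leave. It neither senses nor stops on an edge. The number of agents sensing target $i$ is $\eta_i(t)$.

**Target Dynamics.** The targets are independent. As in [1], the error covariance of a *scalar* target obeys
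$$\dot\Omega_i=2A_i\Omega_i+Q_i-\eta_iG_i\Omega_i^2,\qquad Q_i,G_i>0.\tag{1}$$

**Assumption 1.** $\Omega_i(0)>0$, and $\Omega_i(0)<Q_i/(2|A_i|)$ if $A_i<0$.

This follows from Assumption 1 of [1] and is preserved by (1). Let $W_i(a)=Q_i\int_0^ae^{2A_is}ds$, and define the *age* $a_i(t)$ by $\Omega_i(t)=W_i(a_i(t))$. The age grows at unit rate when the target is not sensed.

We also allow *exactly read* vector targets, whose whole state is observed without noise during any dwell. Their age is the time since the last reading, and their covariance is $W_i(a)=\int_0^ae^{A_is}Q_ie^{A_i's}ds$. We set $G_i=1$ for them.

**Global Objective.** Let $c_i\ge0$ be continuous and nondecreasing. Put
$$\Phi_i(a)=\int_0^ac_i(s)\,ds,\qquad S(z)=\sum_ic_i(z_i),\qquad V(z)=\sum_i\Phi_i(z_i),$$
$$J_T=\frac1T\int_0^TS(a(t))\,dt .$$
The choice $c_i=\operatorname{tr}W_i$ gives the *mean error*, the objective of [1].

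The costs have *order* $p\ge1$ if each $c_i(a)/a^p$ is nonincreasing. In that case
$$c_i^{1/p}\text{ is subadditive},\qquad \Phi_i(a)\ge \frac{a\,c_i(a)}{p+1}.\tag{2}$$
The main examples are the following.

- For scalar targets with $A_i\le0$, the cost $\Omega_i$ has order 1 and $\Omega_i^p$ has order $p$.
- For scalar targets with $A_i>0$, the cost $\ln(1+2A_i\Omega_i/Q_i)=2A_ia_i$ has order 1.
- For an exactly read $n$-dimensional target with no eigenvalue in the open right half-plane, the mean error has order $C_0n^2$, with $C_0$ absolute.

The last example uses the inequality of Kós [16]: if $f$ is a sum of $n$ exponentials whose exponents have nonnegative real parts, then $|f(0)|^2\le C_0n^2\int_0^1|f|^2$. Apply it to the entries of $e^{A_ia(1-t)}Q_i^{1/2}$, treating defective $A_i$ by continuity. This gives $ac_i'(a)\le C_0n^2c_i(a)$.

**Changing Networks.** An *environment* $e$ consists of a graph, travel times with diameter at most $D$, and gains $G_i$. Let $J^*(e)$ be the infimum of $\liminf_TJ_T$ over all initial conditions and team trajectories in the fixed environment $e$. Trajectories that never share a target are among those considered.

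Whenever agent $\nu$ makes a plan, it is told an environment, which holds for the duration of that plan. Call it $e_\nu(t)$. Environments may depend arbitrarily on the past. The benchmark is
$$\bar J^*_T=\frac1{NT}\sum_\nu\int_0^TJ^*(e_\nu(t))\,dt.\tag{3}$$
On a fixed network this is the optimal long-run cost $J^*$. On a changing network it is the average of the optima of the current networks, which need not equal the cost of a clairvoyant controller.

## III. Preliminary Results

We fix one target and drop its index. Its sensing is described by the measure $m=G\eta\,dt$. We also allow atoms. An atom of mass $g$ replaces $\Omega$ by $\Omega/(1+g\Omega)$, and resets an exactly read target if $g>0$. Let $k_g(a)$ be the resulting age, and put
$$r(a,g)=\Phi(a)-\Phi(k_g(a)).$$

**Lemma 1.** *Let $m,m'$ be sensing measures on $[0,t]$ with $m'([s,t])\ge m([s,t])$ for all $s$. From the same initial age, $m'$ gives an age at time $t$ no larger than $m$ does. Thus postponing sensing within $[0,t]$, or adding sensing, cannot increase the age at $t$.*

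*Proof:* This is immediate for exactly read targets. For a scalar target, $Y=1/\Omega$ obeys $dY=-f(Y)\,dt+dm$ with $f(Y)=2AY+QY^2$. By Assumption 1, $f$ is nondecreasing on the range of $Y$.

Let $Y'$ be the solution for $m'$, and let $s$ be the last time in $[0,t]$ with $Y'(s^-)\ge Y(s^-)$. Then $Y'<Y$ almost everywhere on $(s,t]$, so
$$Y(t)-Y'(t)\le-\int_s^t\big(f(Y)-f(Y')\big)+m([s,t])-m'([s,t])\le0.\qquad\blacksquare$$

**Lemma 2.** *The map $k_g$ is nondecreasing, $k_g(a)/a$ is nonincreasing in $a$, and $r(a,g)$ is nondecreasing and concave in $g$.*

*Proof:* Only scalar targets need an argument. For them,
$$\frac{\partial k_g}{\partial g}=-\frac{W(k_g)^2}{W'(k_g)}=-v(k_g),\qquad v(a)=\frac{Q\sinh^2(Aa)}{A^2},$$
with $v(a)=Qa^2$ when $A=0$. This flow preserves order. Since $v(a)/a$ is increasing, $\ln k_g(a)$ falls faster for larger $a$. Finally, $\partial r/\partial g=c(k_g)v(k_g)$ is nonnegative and nonincreasing in $g$. ∎

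The next lemma is the key comparison. If a trajectory keeps its own age small, then its visits are valuable when applied to any other, larger age $z$.

**Lemma 3.** *Let a sensing measure on $[0,T']$ produce the age $a^*(t)$. Split it into finitely many parcels of masses $g_l$, each supported in an interval of length at most $\Delta$. For $p\ge1$ and $0<b\le z$,*
$$\sum_lr(z,g_l)\ge\Phi(z)\left[\frac{p+1}{pb}\int_0^{T'}\Big(1-\Big(\frac{a^*(t)+\Delta}{b}\Big)^p\Big)_+dt-1\right].\tag{4}$$

*Proof:* Replace each parcel by an atom at the right end of its interval, and let $\hat a$ be the resulting age. All original sensing up to time $t$ has been applied by time $t+\Delta$, and none of it earlier than before. Lemma 1 gives
$$\hat a(t+\Delta)\le a^*(t)+\Delta.\tag{5}$$

Let $\psi(s)=\int_0^s(1-(x/b)^p)_+dx$. This function is concave, and equals $\psi(b)=pb/(p+1)$ for $s\ge b$. Put $\delta_l=1-k_{g_l}(z)/z$. We claim that atom $l$ lowers $\psi(\hat a)$ by at most $\delta_l\psi(b)$.

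Let $s$ be the age just before the atom. If $s\le z$, Lemma 2 gives $k_{g_l}(s)\ge(1-\delta_l)s$. Concavity then gives $\psi(k_{g_l}(s))\ge(1-\delta_l)\psi(s)$. If $s>z$, then $\psi(s)=\psi(z)$ and $k_{g_l}(s)\ge k_{g_l}(z)$, so the case $s=z$ applies. This proves the claim.

Between atoms, $\psi(\hat a)$ grows at rate $\psi'(\hat a)$. Therefore
$$\int_\Delta^{T'+\Delta}\psi'(\hat a)\,dt\le\psi(b)\Big(1+\sum_l\delta_l\Big).$$
Convexity of $\Phi$ gives $r(z,g_l)\ge\delta_l\Phi(z)$. Now use (5) and the monotonicity of $\psi'$. ∎

**Corollary 1.** *If $c$ has order $p$, then for all $z\ge0$ and $\theta\ge1$,*
$$p\sum_lr(z,g_l)\ge\theta T'c(z)-\theta^{p+1}\int_0^{T'}c(a^*(t)+\Delta)\,dt-p\,\Phi(z).\tag{6}$$

*Proof:* For $z=0$ the right side is nonpositive. Otherwise take $b=z/\theta$ in (4) and use (2). It remains to check that
$$c(z)\big(1-(\theta s/z)^p\big)_+\ge c(z)-\theta^pc(s).$$
For $s\le z$ this follows from $c(z)(s/z)^p\le c(s)$. For $s>z$ the right side is nonpositive. ∎

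## IV. RHC Problem (RHCP) Formulation

**Booked Ages.** Each target stores a number $z_i$, initially $a_i(0)$, which grows at unit rate. When an agent commits to a dwell time $u_i$ at target $i$, the number is replaced at once by $k_{G_iu_i}(z_i)$. Simultaneous commitments are processed in any order. The agents coordinate only through these numbers.

**Planning Horizon.** Fix $H>D$ and $0<w_0\le H$. A *plan* lists distinct targets and their dwell times. The agent reaches them along shortest paths and may then wait. The duration $w$ must lie in $[w_0,H]$. The end of a plan is the event that triggers the agent's next RHCP.

**Local Objective.** The RHCP is
$$\max_{\text{plans}}\ \frac Rw,\qquad R=\sum_ir_i(z_i,G_iu_i).\tag{7}$$
Thus $V$ plays the role of the future cost omitted in [1]. For the scalar mean error, its summands are
$$\Phi_i=\frac{\Omega_i}{2A_i}-\frac{Q_i}{4A_i^2}\ln\Big(1+\frac{2A_i\Omega_i}{Q_i}\Big),\qquad\text{or}\quad\Phi_i=\frac{\Omega_i^2}{2Q_i}\ \text{ if }A_i=0.$$

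Let $R^{\max}$ be the supremum of $R$ over plans. For $0<\beta\le1$, call a plan *$\beta$-accurate* if $R/w\ge\beta R^{\max}/H$. An exact solution of (7) is 1-accurate.

**Solving the RHCP with One Next Visit.** Suppose that $d_{ij}\le\chi d_{kj}$ whenever $i,k\ne j$, and that $w_0\le\min_{i\ne j}d_{ij}$. Any plan from $i$ splits into an initial dwell at $i$ together with the first visit, followed by single visits. Each block can be executed from $i$ as a plan. The rewards of these plans add to $R$, and their durations add to at most $\chi H$.

Hence optimizing over the decisions $(u_i,j,u_j)$ used in [1], with staying also allowed, is $1/\chi$-accurate. We have $\chi=1$ on a complete graph whose travel times depend only on the destination. For fixed $j$, the objective is a concave function divided by an affine one, so it is quasiconcave.

**Solving the RHCP on Undirected Graphs.** For symmetric travel times and $H\ge2D$, accuracy $1/11$ is attainable in polynomial time. Put $q=H/M$. Attach to each target $M$ leaves at distance $q/2$, whose prizes are the successive increments of its reward over dwells of length $q$.

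Rounding dwell times up shows that some walk of length $2H$ collects at least $R^{\max}$. The $(2+\epsilon)$-approximation for rooted orienteering [17] finds such a walk collecting $R^{\max}/2.2$. By concavity, this yields a trajectory of duration at most $2.5H$ with at least that reward. Cut it into five equal parts, and prefix the best part with a trip of length at most $D$.

## V. Global Performance of the Controller

Throughout, the agents use $\beta$-accurate plans, and
$$\gamma=\beta\Big(1-\frac DH\Big),\qquad E=\sum_ic_i(H),\qquad V_0=V(a(0))+HS(a(0)).$$

**Lemma 4.** *Set $z(t)=a(0)$ for $t<0$. Then $a_i(t)\le z_i(t-H)+H$ for all $t\ge0$. Moreover, the rewards of all plans made before time $T$ add to at most $V(a(0))+\int_0^TS(z(t))\,dt$.*

*Proof:* All sensing booked by time $t-H$ takes place between its booking and time $t$. Lemma 1 gives the first claim. For the second, $V(z)$ is nonnegative, grows at rate $S(z)$, and falls by $R$ at each booking. ∎

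**Lemma 5.** *Fix an environment, a starting vertex and booked ages $z$. The sensing of any team trajectory on $[0,T']$ can be split into parcels $g_{il}$, with $\Delta=H$, such that*
$$N\Big\lceil\frac{T'}{H-D}\Big\rceil R^{\max}\ge\sum_i\sum_lr_i(z_i,g_{il}).$$

*Proof:* Cut each agent's trajectory into windows of length at most $H-D$. Form one parcel for each target, agent and window.

Each window can be copied by a plan. Travel to its first sensed target in time at most $D$, and visit its sensed targets in order of first appearance. Merge repeated dwells at the same target. The duration is at most $H$, so the reward is at most $R^{\max}$. ∎

### A. Costs of finite order

**Theorem 1.** *Let the costs have order $p$, and put $\kappa_p=(p+1)^{p+1}$. For every $N$, every sequence of environments and every $T$,*
$$J_T^{1/p}\le\frac{\kappa_p^{1/p}}{\gamma}\Big((\bar J_T^*)^{1/p}+E^{1/p}\Big)+(p^2+p+1)E^{1/p}+p(p+1)\Big(\frac{V_0}T\Big)^{1/p}.$$
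*In particular, for the mean error of scalar targets with $A_i\le0$,*
$$J_T\le\frac{4\bar J_T^*+7H\sum_iQ_i}{\gamma}+\frac{2V_0}T.\tag{8}$$

*Proof:* Consider a plan made in environment $e$, with booked ages $z$ just before its booking. Write $\lambda=R/w$. Accuracy gives $\lambda\ge\gamma R^{\max}/(H-D)$.

Apply Lemma 5 and (6) to nearly optimal trajectories for $e$. Let $T'\to\infty$ along a sequence realizing the lower limit of their cost. By (2) and Minkowski's inequality,
$$pN\lambda\ge\gamma\Big[\theta S(z)-\theta^{p+1}\big(J^*(e)^{1/p}+E^{1/p}\big)^p\Big].\tag{9}$$

Assign to each agent and time the values $\lambda$, $z$, $e$ of its current plan. Let $\langle\cdot\rangle$ denote the average over agents and over $[0,T]$. Define
$$X^p=\langle S(z)\rangle,\qquad U^p=\frac1T\int_0^TS(z(t))\,dt+\frac{V_0}T.$$
Lemma 4 gives
$$N\langle\lambda\rangle\le U^p,\qquad J_T^{1/p}\le U+E^{1/p}.\tag{10}$$
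During a plan, each booked age exceeds its value before that booking by at most $H$. Hence
$$U\le X+\varepsilon,\qquad\varepsilon=E^{1/p}+(V_0/T)^{1/p}.\tag{11}$$

Take $\theta=(p+1)/\gamma$ and average (9). Using (10) and Minkowski's inequality,
$$X^p\le\frac{pU^p+B^p}{p+1},\qquad B=\frac{\kappa_p^{1/p}}\gamma\Big((\bar J_T^*)^{1/p}+E^{1/p}\Big).$$

Suppose $B<U$. The function $x\mapsto((pU^p+x^p)/(p+1))^{1/p}$ is convex. It equals $U$ at $x=U$, and is at most $U-U/(p(p+1))$ at $x=0$. Therefore
$$X\le U-\frac{U-B}{p(p+1)}.$$
With (11), this gives $U\le B+p(p+1)\varepsilon$, which also holds if $B\ge U$. Now use (10). For (8), note that $E\le H\sum_iQ_i$. ∎

**Remark 1.** Consider a fixed network with all $A_i=0$. Averaging $\dot Y_i=-Q_iY_i^2+\eta_iG_i$ and applying Jensen's inequality gives
$$J^*\ge M\sqrt{\frac{MQ_{\min}}{NG_{\max}}}.$$
Suppose that $D$ is fixed and the $Q_i,G_i$ stay in a compact subset of $(0,\infty)$. With exact planning and $H=D(M/N)^{1/4}$, the long-run ratio is at most $4+O((N/M)^{1/4})$ as $M/N\to\infty$, on every topology.

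### B. Unstable targets

The mean error of an unstable target has no finite order. The same controller still has a guarantee if some trajectory revisits the unstable targets often enough.

**Theorem 2.** *Consider the mean error of scalar targets, some of them unstable, and put $\xi=e^{2H\max_iA_i}$. Let $\sigma<1$. Suppose that each environment $e$ admits a team trajectory with long-run cost $J^\circ(e)$ whose long-run mean ages $\bar a_i$ satisfy*
$$4\xi A_i(\bar a_i+H)\le\sigma\gamma\quad\text{whenever }A_i>0.\tag{12}$$
*With $\bar J_T^\circ$ defined as in (3),*
$$J_T\le\frac{30}{\gamma(1-\sigma)^2}\Big(\bar J_T^\circ+E+\frac{V_0}T\Big).$$

For accurate periodic visits, small $H$ and $\gamma$ near 1, condition (12) asks that the period be less than $1/(2A_i)$.

*Proof:* Put $\theta=2\xi/(\gamma(1+\sigma))\ge1$ and $q=(1-\sigma)/(1+\sigma)$. Apply Lemma 5 to the given trajectory. Let $T'\to\infty$ along a sequence on which the mean errors of the individual targets converge, to $y_i$ say. We claim that the parcels of target $i$ yield, per unit time, a reward of at least
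$$\theta c_i(z_i)-\frac{2\theta^2}q\big(y_i+c_i(H)\big).\tag{13}$$
For $A_i\le0$ this follows from (6).

For $A_i>0$, drop the index and set
$$\tau=2(\bar a+H),\qquad x=\frac{\theta Q\tau}{1-2A\theta\tau}.$$
By (12), the denominator is at least $q$. Since $Qa\le c(a)$, we have $x\le2\theta(y+c(H))/q$. Thus (13) is trivial if $c(z)\le x$.

Otherwise $z>\tau$, because $c(\tau)\le Q\tau/(1-2A\tau)\le x$. Lemma 3 with $p=1$ and $b=\tau$ gives a reward rate of at least $\Phi(z)/\tau$. Also $d\Phi/dc=c/(2Ac+Q)\ge\theta\tau$ for $c\ge x$. Hence $\Phi(z)/\tau\ge\theta(c(z)-x)$, which proves (13).

Define $X$ and $U$ as before, with $p=1$. Averaging (13) and using Lemma 4,
$$U\ge\gamma\theta X-\frac{2\gamma\theta^2}{q}\big(\bar J_T^\circ+E\big).$$
Since $c_i(a+H)\le\xi c_i(a)+c_i(H)$, we also have $U\le\xi X+E+V_0/T$ and $J_T\le\xi U+E$. As $\gamma\theta-\xi=\xi q$, these inequalities give
$$J_T\le\frac{8\xi^3(\bar J_T^\circ+E)}{\gamma(1-\sigma)^2}+\Big(\frac\xi q+\xi+1\Big)\Big(E+\frac{V_0}T\Big).$$
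Finally, (12) implies $\xi\ln\xi<1/2$, so $\xi<1.43$. ∎

### C. One agent with a free horizon

For one agent, the bound $H$ can be replaced by a penalty on long plans. Choose a home vertex $h$ minimizing
$$\mu(h)=\sum_ic_i(d_{hi}+d_{ih}).$$
Plans now start and end at $h$, still sense each target at most once, and may have any duration $w\ge w_0$. With $\Psi(w)=\sum_i\Phi_i(w)$, the RHCP is
$$\max_{\text{plans}}\ \frac{R-2\Psi(w)}w.\tag{14}$$

**Theorem 3.** *Consider one agent starting at $h$ on a fixed network, and the mean error of scalar targets with $A_i\le0$. If (14) is solved exactly, then*
$$J_T\le54J^*+18w_0\sum_iQ_i+\frac{V(a(0))}T.$$
*In particular, $\limsup_TJ_T\le55J^*$ if $18w_0\sum_iQ_i\le\sum_i\Omega_{i,ss}$, where $\Omega_{i,ss}$ is the steady-state covariance under permanent sensing.*

*Proof:* Take any trajectory on a long interval $[0,T']$, with ages $a_i^*$ and cost $J'$.

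*The home.* The sensing instants of target $i$ divide $[0,T']$ into gaps. For $t\in[2D,T'-2D]$, let $v$ be the last vertex occupied. Then $d_{vi}+d_{iv}$ is at most the length of the gap containing $t$. Indeed, that gap is either a closed walk through $i$ and $v$, or has length at least $2D$.

A gap of length $g$ costs at least $\Phi_i(g)\ge gc_i(g)/2$. Integrating over $t$ gives $(T'-4D)\mu(h)\le2T'J'$. Hence $\mu(h)\le2J^*$.

*Cutting the trajectory.* Put $\Delta_i=d_{hi}+d_{ih}+w_0$. Place a cut at $T'$ and work backward. The cut preceding $t'$ is the latest time $t$ at which the agent is at a vertex $v$ with $t'-t\ge\Delta_v$. If there is none, cut at 0.

The lengths $\ell_j$ of the pieces are bounded independently of $T'$. Every sensing instant of target $i$ is followed by a cut within $\Delta_i$. So the time since the last cut, evaluated at $t+\Delta_i$, is at most $a_i^*(t)+\Delta_i$. With $y=J'+\sum_ic_i(\Delta_i)$, it follows that
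$$\sum_j\Psi(\ell_j)\le T'y+O(1).$$

Apart from the first and last, piece $j$ can be copied by a plan of duration $w_j=2\ell_j+\ell_{j+1}$. The outward trip takes at most $\ell_j$, the return takes at most $\ell_{j+1}$, and any remaining time is spent waiting. Since $\Psi$ is convex and $\Psi(3\ell)\le9\Psi(\ell)$,
$$\sum_jw_j=3T'+O(1),\qquad\sum_j\Psi(w_j)\le9T'y+O(1).$$

By (6) with $\theta=6$, the rewards of these plans at any fixed $z$ total at least $T'(6S(z)-36y)-O(1)$. Let $T'\to\infty$ along nearly optimal trajectories. The value of (14) is then at least $2S(z)-B$, where
$$B=18\Big(3J^*+w_0\sum_iQ_i\Big).$$

*Summing over plans.* When a plan starts, the true ages are at most $z$, by Lemma 1. Its first $s$ time units therefore cost at most $C(s)=sS(z)+\Psi(s)$. Over the whole plan, $V(z)$ increases by at most $C(w)-R$.

So $C(w)$ plus the increase in $V(z)$ is at most $2wS(z)-(R-2\Psi(w))\le Bw$. Summing proves the bound at the end of every plan. Since $C(s)\le(s/w)C(w)$, it also holds in between. The last claim follows from $J^*\ge\sum_i\Omega_{i,ss}$. ∎

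## VI. Limits of On-Line Control

### A. The constants and the threshold are optimal

An *on-line controller* is any deterministic rule that selects movements and dwells, in plans of duration in $[w_0,H]$, from the past and current environments. It may use unlimited memory and computation.

**Theorem 4.** *Consider one agent and identical scalar targets, in either of two cases:*

1. *$A=0$, $Q=1$, the cost is $\Omega^p$, and $0<\kappa<\kappa_p$;*
2. *$2A=Q=1$, the cost is $\Omega$, and $\kappa>0$ is arbitrary.*

*For every $C>1$ there are $T$, $H\le1/C$, $D\le H/C$, $M$ and initial ages with the following property. Against every on-line controller, some sequence of environments gives*
$$J_T>\kappa\bar J_T^*+C(E+V_0/T).$$
*The environments are complete graphs whose travel times depend only on the destination. In case 2, the inequality also holds with $\bar J_T^\circ$, for trajectories satisfying $4A\bar a_i\le1+1/C$.*

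Thus $\kappa_p$ cannot be lowered in Theorem 1, and Theorem 2 has no analogue for any $\sigma>1$.

*Proof:* Start all ages at $b_0$. We choose $b_0$, $T$, $H$ and $M$ in that order. Constants $C_1,C_2,C_3$ depend only on $p$, $b_0$ and $T$.

Let $b_j(t)$ be the time since the agent was last at $j$, or $b_0+t$ if it has not been there. Then $b_j\le a_j$. At each planning event put $S=S(b)$ and $V=V(b)$. Announce gains $G_j=M^4$, and let every edge into $j$ have travel time
$$\rho_j=\Phi(b_j)/S+M^{-2}.$$

*The controller's cost.* Let a plan of duration $w$ touch the set $\mathcal S$. Its starting vertex has $b_j=0$, so $\sum_{\mathcal S}\Phi(b_j)\le wS$. On $[0,b_0+T]$ we have $c^2\le C_1\Phi$. By Cauchy–Schwarz,
$$\sum_{j\in\mathcal S}c(b_j)\le C_2M\sqrt H.$$
The untouched targets therefore cost at least $S-C_2M\sqrt H$ throughout the plan, and raise $V$ at least at that rate. So $V$ falls by at most $wC_2M\sqrt H$ over the plan.

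For small $H$ and $M\ge4$, induction gives $V\ge M\Phi(b_0)/2$ at all planning events. Since $\Phi(b)\le bc(b)$, it follows that $S>0$ and $\max_j\rho_j=O(1/M)$. Also, with $\langle S\rangle$ the time average of the values at planning events,
$$J_T\ge\langle S\rangle-C_2M\sqrt H.\tag{15}$$

A benchmark trajectory will dwell for $M^{-2}$ at each visit. By (1), this leaves an age $O(M^{-2})$. A visit to $j$ then takes time $s_j=\rho_j+M^{-2}$.

*Case 2.* Here $c(b)=e^b-1\ge\Phi(b)$, so $S\ge V\ge M\Phi(b_0)/2$. A cycle through all targets takes time $\sum_js_j\le1+2/M$. For large $M$, it has mean ages at most $1/2+O(1/M)$ and cost at most $2M$.

Moreover $E=Mc(H)$ and $V_0=M(\Phi(b_0)+Hc(b_0))$. The claim follows from (15) on taking $b_0$ large, $T$ large, $H$ small and $M$ large.

*Case 1.* Take $b_0=1$. Since $\Phi(b)=bc(b)/(p+1)$, a planning event at time $t$ has $S\ge M/(2(1+t))$. Thus
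$$\langle S\rangle\ge\frac{M\ln(1+T)}{2T}.\tag{16}$$

Freeze one announced environment. Let $\tau_j$ be $b_j/(p+1)+H$, rounded up to a multiple of $H$. For large $M$,
$$\sum_j\frac{s_j}{\tau_j}\le\frac{1+T}{1+T+H}+\frac2{MH}\le1.$$
The number $K$ of distinct periods is bounded independently of $M$.

In a class with period $\tau$ and total work $B$, request the targets cyclically, following the request for $j$ by a pause $\tau s_j/B$. Each target is then requested with period exactly $\tau_j$. Any interval of length $t$ contains at most $t+K\max_js_j$ requested work. An agent serving requests in order therefore completes each within $K\max_js_j=O(1/M)$.

The mean cost of target $j$ is thus at most $\tau_j^p/(p+1)+O(1/M)$. For large $M$ this gives
$$J^*(e)\le S/\kappa_p+C_3MH.$$
Also $E=MH^p$ and $V_0\le2M$. By (15) and (16),
$$\frac{J_T-\kappa\bar J_T^*-C(E+V_0/T)}M\ge\Big(1-\frac\kappa{\kappa_p}\Big)\frac{\ln(1+T)}{2T}-\frac{2C}T-O(\sqrt H).$$
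This is positive for $T$ large and then $H$ small. ∎

### B. The efficiency objective

The controller of [1] picks its next target by maximizing *efficiency*. This is the integral of the sensed covariances divided by the integral of all neighborhood covariances, over one trip and one dwell.

**Proposition 1.** *For every $K$ there is a fixed complete network with three stable targets, one agent and $D\sum_iQ_i=3$, on which $J^*\le3$ but the controller of [1], with any horizon bound $H\ge2$, has $\liminf_TJ_T\ge K$.*

*Proof:* Use unit travel times and $Q_i=1$, and start the agent at target 1. Targets 1 and 2 have $A_i=-1/2$ and $G_i=1$. Target 3 has $A_3=-1/(2K)$ and $G_3=G$. Under Assumption 1 of [1], we always have $\Omega_1,\Omega_2\in(1/2,1)$ and $\Omega_3<K$.

Moving between targets 1 and 2 and dwelling for unit time has efficiency at least $1/(4(K+2))$.

After sensing target 3 for time $s$, we have $\Omega_3\le\min\{K,\,G^{-1/2}+1/(Gs)\}$. A dwell $u$ there thus contributes at most $(K+2u)G^{-1/2}$ to the numerator, while the denominator is at least $1+u$. So for $G>16(K+2)^4$, target 3 is never chosen, and $\Omega_3\to K$. Parking at target 3 costs at most 3 in the long run. ∎

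The global efficiency objective of [1] behaves much better when travel is free.

**Proposition 2.** *For scalar targets, allow all measurable schedules with $0\le\eta_i\le1$ and $\sum_i\eta_i\le N$. Any schedule maximizing $\int_0^T\sum_i\eta_i\Omega_i\big/\int_0^T\sum_i\Omega_i$ has at most twice the least mean error in this class.*

*Proof:* The right side of $\dot Y_i=-2A_iY_i-Q_iY_i^2+G_i\eta_i$ is jointly concave. By comparison, $Y_i(t)$ is concave in $\eta$. The numerator equals
$$\sum_i\frac1{G_i}\Big[2A_iT+Q_i\int_0^TY_i\,dt+\ln\frac{Y_i(T)}{Y_i(0)}\Big],$$
so it is concave as well as nonnegative. The function $1/J_T$ is a multiple of a harmonic mean of the $Y_i(t)$, so it is also concave.

Suppose the maximizer has $x$ times the error of another schedule. Mixing in that schedule with weight $s$ multiplies the efficiency by at least $(1-s)(1+s(x-1))$. This exceeds 1 for small $s$ if $x>2$. ∎

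## VII. Conclusion

With a suitable future cost, asynchronous event-driven RHC keeps the mean error of non-unstable scalar targets within a constant factor of optimal, up to the error accumulated over one horizon. On changing networks the limiting constant 4, and the threshold for unstable targets, are optimal among deterministic on-line controllers. We have not removed the additive term for teams or determined the best constant on fixed networks. Correlated targets and noisy observations of vector targets are also not covered.
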